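# ON LOCAL LIKELIHOOD DENSITY ESTIMATION WITH THE FEWEST PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many parameters a local model needs if the $d$-variate local likelihood density estimator is to have bias $O(h^{2r})$. We work at regular interior points of a smooth model, with a nonnegative symmetric kernel and a class of correction terms that contains the U- and C-versions. The fitted parameter is required to be stable under small departures from the model. In this setting we determine the minimum for every kernel. For all radial kernels it is
$$N(d,r)=\binom{d+r-1}{d}+\binom{d+r-2}{d}.$$
For fixed $r$ this grows like $d^{r-1}$, against $d^{2r-2}$ for the usual log-polynomial model, and the first order variance is the same. No kernel needs more than $N(d,r)+O(d^{r-4})$ parameters, and a specially designed kernel needs only $2r-1$. The results correct the multivariate rate used by Park et al. (2006) to choose between small and large bandwidths.

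*Key words and phrases.* Density estimation, local likelihood, bias, kernel function, least space, harmonic polynomial.

## 1. Introduction

One attraction of local likelihood density estimation is that a richer local model lowers the order of the bias, while the kernel and the estimate remain nonnegative. The methods go back to Copas (1995), Loader (1996) and Hjort and Jones (1996), and Eguchi and Copas (1998) placed them in a single class. In one dimension the price of a lower bias is well understood: $2r-1$ parameters give bias of order $h^{2r}$, essentially whatever the model. See Hjort and Jones (1996) and Park, Kim and Jones (2002).

The price in $d$ dimensions is less clear. Park et al. (2006, Section 4) carry the univariate count over unchanged. They state that $p$ parameters give the risk $n^{-q_d}$, where $q_d=4[(p+1)/2]/\{d+4[(p+1)/2]\}$, and from this they locate the degree of misspecification at which a large bandwidth should give way to a small one. On the other hand, the multivariate constructions of Loader (1996) and Strähl, Ziegel and Dümbgen (2020) use complete polynomials. For bias $O(h^{2r})$ these have $\binom{d+2r-2}{d}$ coefficients. With $d=10$ and $r=3$, the two counts are 5 and 1001. We know of no work that asks for the smallest possible number.

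Here we find that number. We consider regular interior points, corrections that behave like the U-version for small $h$, and fits whose parameter stays near the true one when the density is near the model. Section 2 makes these terms precise. For every radial kernel the minimum is
$$N(d,r)=\binom{d+r-1}{d}+\binom{d+r-2}{d}. \tag{1.1}$$
It is attained by modelling $\log g(y)$ as a polynomial of degree $r-1$ in the $d+1$ variables $(y,\|y\|^2)$. Thus fourth order bias takes $d+2$ parameters, and sixth order bias in ten dimensions takes 77. The lower bound applies to all smooth models, and not only to exponential families.

For a general kernel, the minimum is the dimension of an explicit space computed from its moments. This is never much larger than (1.1), and for generic moments it is at least (1.1). The univariate count $2r-1$ is a lower bound for all kernels, and we construct a smooth kernel that attains it. For radial kernels, however, the bias order behind $q_d$ is attainable only if $d=1$, $p\le2$ or $(d,p)=(2,4)$. The large bandwidth theorems of Park et al. (2006) are not affected.

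Several tools are borrowed. The least space is due to de Boor and Ron (1990), and Izumi (2011) proved that it is generically closed under differentiation in the holomorphic case. The derivatives of $\|z\|^{2m}$ are classical objects; see Reznick (1992). Reading the bias off the estimating equations follows Loader (1996) and Hjort and Jones (1996). Our counts concern the estimator $f(x,\hat\theta_h(x))$ itself, and not modifications such as the skewing of Cheng et al. (2000).

Section 2 sets up the problem and gives three lemmas. Section 3 contains the lower and upper bounds. Section 4 evaluates the minimum for different kernels and discusses the bandwidth, and Section 5 compares two normal models. Two proofs are deferred to the appendix.

## 2. Preliminaries

Let $P_n$ be the empirical distribution of $n$ independent observations from a density $g$ on $\mathcal X\subset\mathbb R^d$. Let $f(\cdot,\theta)$, $\theta\in\Theta\subset\mathbb R^p$, be the local model, with score $u=\partial\log f/\partial\theta$. As in Loader (1996), $f$ need not integrate to one; see Remark 1. For an interior point $x$, write
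$$K_x(y)=K\Big(\frac{y-x}{h}\Big),\qquad v=\int K_xf,\qquad \bar u=v^{-1}\int K_xuf .$$
All integrals in $y$ are over $\mathcal X$. The *sample equation* is
$$\int K_x(y)\big[u(y,\theta)-\{1-\lambda(v)\}\bar u\big]\{P_n(dy)-f(y,\theta)\,dy\}=0. \tag{2.1}$$
This is the equation of Eguchi and Copas (1998) with $\xi(s,v)=1+\{1-\lambda(v)\}(s-v)/v$. The U-, C- and T-versions have $\lambda=1$, $1/(1-v)$ and $0$, respectively. The *population equation* has $g(y)\,dy$ in place of $P_n(dy)$. The values of $f(x,\theta)$ at roots of the two equations are denoted by $\hat f_h(x)$ and $f_h(x)$, and we call $f_h(x)-g(x)$ the bias.

**Assumptions.**

(A1) $K$ is bounded, nonnegative and even, with $\int K>0$ and finite moments of all orders.

(A2) $\mathcal X$ is compact, $\Theta$ is open, and $g$ is bounded. The function $f$ is positive and infinitely differentiable near $\mathcal X\times\Theta$.

(A3) $\lambda(v)$ is continuous for small $v>0$ and tends to one as $v\downarrow0$.

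These are in force throughout. Compactness of $\mathcal X$ is no restriction when $K$ has compact support. Condition (A3) admits the U- and C-versions and excludes the T-version.

Let $T_k\phi$ be the homogeneous term of degree $k$ in the Taylor expansion of $\phi(x+z)$ in $z$. Let $U^k=U^k(x,\theta)$ consist of the linear combinations of the scores whose derivatives of order below $k$ vanish at $x$. The *least space* at $(x,\theta)$ is
$$V=\bigoplus_{k\ge0}V_k,\qquad V_k=T_kU^k .$$
We call $(x,\theta)$ *regular* if the scores are linearly independent on every neighbourhood of $x$, and $\dim U^k$ is constant near $(x,\theta)$ for each $k\le p+1$. By semicontinuity of rank, the second requirement holds on an open dense set.

We say that the model has property $(B_r)$ at $(x,\theta_0)$ if the following holds.

> $(B_r)$ Let $\Theta_0$ be any neighbourhood of $\theta_0$. Suppose that $g$ is smooth near $x$, and that its derivatives at $x$, up to some fixed order, are close enough to those of $f(\cdot,\theta_0)$. Then for all small $h$ the population equation has a root in $\Theta_0$, and its bias is $O(h^{2r})$.

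The requirement that the root lie in $\Theta_0$ is what we mean by stability. Define $p^*(K,r)$ as the smallest $p$ for which some model has $(B_r)$ at some regular point.

A nonzero finite-dimensional space of polynomials is called *invariant* if it is closed under differentiation and under taking homogeneous parts. Such a space contains the constants and is closed under translation.

**Lemma 1.** *At a regular point, the least space is invariant and has dimension $p$. Its members have degree at most $p-1$.*

Put $\langle P,Q\rangle=\int PQK$. Let $\mathcal P_k$ denote the polynomials of degree at most $k$, and let $\Pi_k$ and $\Pi_V$ be the orthogonal projections onto $\mathcal P_k$ and $V$. We call $V$ *adapted* to $K$ if $\Pi_kV\subset V$ for all $k$. Equivalently, $\Pi_V$ commutes with every $\Pi_k$. Equivalently again, $V$ has a basis in which each member is orthogonal to all polynomials of lower degree.

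For an invariant space $V$, define $L_V\in V$ by
$$\langle L_V,P\rangle=P(0)\qquad\text{for all }P\in V.$$
Let $j(V)$ be the least $j\ge1$ such that $\langle L_V,P\rangle\ne0$ for some homogeneous $P$ of degree $j$. Thus $L_VK$ is a kernel of order $j(V)$. Write $L_r$ for $L_V$ when $V=\mathcal P_{2r-1}$.

**Lemma 2.** *Let $V$ be invariant. Then $L_V$ is an even polynomial, $j(V)$ is even, and $j(V)\le\deg L_V+2$. In particular, $L_r$ has degree exactly $2r-2$. If $V$ is adapted, then $j(V)\ge2r$ if and only if $L_r\in V$.*

**Proof.** Both $V$ and $K$ are unchanged by $z\mapsto-z$, which gives the two parity statements. The polynomial $P=\|z\|^2L_V$ has $P(0)=0$ and $\langle L_V,P\rangle>0$, so $j(V)\le\deg L_V+2$. Since $j(\mathcal P_{2r-1})\ge2r$ and $L_r$ is even, $\deg L_r=2r-2$.

Now $j(V)\ge2r$ means that $\Pi_{2r-1}L_V=L_r$. For adapted $V$ this implies $L_r\in V$. Conversely, if $L_r\in V$, then $\Pi_{2r-1}L_V-L_r$ belongs to $V\cap\mathcal P_{2r-1}$ and is orthogonal to that space. Hence it is zero. ∎

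The next lemma locates all roots near $\theta_0$. For a function $\phi$, put
$$W(\phi)=h^{-d}\int(\phi K)\Big(\frac{y-x}{h}\Big)\{P_n(dy)-g(y)\,dy\}.$$

**Lemma 3.** *Let $(x,\theta_0)$ be regular, with least space $V$. There are a homogeneous basis $e_0=1,e_1,\dots,e_{p-1}$ of $V$, of degrees $k_a$, and local coordinates $t$ for $\theta$, with the following properties. We have $t(\theta_0)=0$ and $t_0=f(x,\theta)-f(x,\theta_0)$. For each homogeneous $P$ of degree $i\ge0$ and each $\eta>0$, there is a neighbourhood $\Theta_0$ of $\theta_0$ such that, if*
$$g(y)=f(y,\theta_0)+\epsilon P(y-x)\quad\text{near }x,\qquad\epsilon\neq0, \tag{2.2}$$
*and $h$ is small, then:*

(a) *every population root in $\Theta_0$ satisfies $|h^{k_a}t_a-\epsilon h^ic_a|\le\eta|\epsilon|h^i$ for all $a$, where $\Pi_VP=\sum_ac_ae_a$;*

(b) *such a root exists if all $k_a\le i$ and $|\epsilon|$ is small enough;*

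(c) *every sample root in $\Theta_0$ satisfies*
$$|t_0-\epsilon h^i\langle L_V,P\rangle-W(L_V)|\le\eta(|\epsilon|h^i+W^*)+O_p(h^{i+1}),$$
*where $W^*=\max_{|\gamma|\le p+i}|W(z^\gamma)|$.*

## 3. Bias analysis

We begin with the lower bound.

**Theorem 1.** *Let $(x,\theta_0)$ be regular, with least space $V$, and put $j=j(V)$.*

(a) *If $(B_r)$ holds at $(x,\theta_0)$, then $V$ is adapted and contains $L_r$.*

(b) *There are a homogeneous $P$ of degree $j$, a neighbourhood $\Theta_0$ and a constant $c>0$ such that the following holds under (2.2). For small $h$, every population root in $\Theta_0$ has bias at least $|\epsilon|h^j/2$ in absolute value. If $h\to0$ and $nh^d\to\infty$, then with probability at least $1/4+o(1)$ every sample root in $\Theta_0$ satisfies*
$$|\hat f_h(x)-g(x)|\ge c\{|\epsilon|h^j+(nh^d)^{-1/2}\}.$$

The last bound is at least a constant times $n^{-j/(d+2j)}$, whatever the bandwidth. The next theorem shows that every invariant adapted space attains its order $j(V)$.

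**Theorem 2.** *Let $V$ be invariant and adapted, with largest degree $k$, and put $j=j(V)$. Use the model $\{\exp q:q\in V\}$ and the U-version. Let $S$ be a compact set in the interior of $\mathcal X$, near which $g$ is positive and has $\max(j,k)$ continuous derivatives.*

(a) *For small $h$, the population equation has a unique root at each $x\in S$. As $h\to0$, the fitted model converges to a member $f_x^*$ that depends continuously on the derivatives of $g$ at $x$ of order at most $k$. Uniformly on $S$,*
$$f_h(x)=g(x)+h^j\beta(x)+o(h^j),\qquad\beta(x)=\langle L_V,T_j(g-f^*_x)\rangle .$$

(b) *If $h\to0$ and $nh^{d+2k}\to\infty$, then for each $x\in S$ the sample equation has a unique root with probability tending to one, and*
$$\hat f_h(x)=g(x)+h^j\beta(x)+W(L_V)+o_p(h^j). \tag{3.1}$$
*This holds uniformly on $S$ if $nh^{d+2k}/\log n\to\infty$ and $K$ is either Gaussian or Lipschitz with compact support.*

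In this model the constant function is a score. The corresponding component of (2.1) is $\lambda(v)\int K_x(dP_n-f)$. Hence all versions have the same roots wherever $\lambda(v)\neq0$, and Theorem 2 serves for all of (A3).

Let $V(K,r)$ be the intersection of all invariant adapted spaces that contain $L_r$. It is itself invariant and adapted, and it lies in $\mathcal P_{2r-2}$. It is obtained from $L_r$ by repeatedly differentiating, taking homogeneous parts, and applying the projections $\Pi_k$.

**Theorem 3.** *For every kernel, $p^*(K,r)=\dim V(K,r)$. The least space of any model with $(B_r)$ at a regular point contains $V(K,r)$. The model $\{\exp q:q\in V(K,r)\}$ has $(B_r)$ at every interior point and every parameter value. Its stochastic term in (3.1) is $W(L_r)$, as for the complete log-polynomial model of degree $2r-2$.*

Thus the parameters that are dropped change the bias constant, but change neither the order of the bias nor the first order variance.

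**Proof of Theorem 1.** For (b), choose $P$ of degree $j$ with $\langle L_V,P\rangle=1$. In Lemma 3, $c_0=(\Pi_VP)(0)=1$ and $t_0=f(x,\theta)-g(x)$. The population bound follows from Lemma 3(a) with $\eta\le1/2$.

By Lyapunov's theorem, the variables $(nh^d)^{1/2}W(z^\gamma)$ are jointly asymptotically centred normal, with covariances $f(x,\theta_0)\int z^{\gamma+\gamma'}K^2$. Also $\int L_V^2K^2>0$. So there are $c_1,A>0$, not depending on $\epsilon$, such that the event
$$\operatorname{sgn}(\epsilon)W(L_V)\ge c_1(nh^d)^{-1/2},\qquad W^*\le A(nh^d)^{-1/2}$$
has limiting probability above $1/4$. Now apply Lemma 3(c) with $\eta\le\min\{1/2,c_1/(2A)\}$.

For (a), let $P$ be any homogeneous polynomial, of degree $i$, and fix $\eta>0$. Take $\Theta_0$ from Lemma 3. By $(B_r)$, for some fixed $\epsilon\ne0$ there is a root in $\Theta_0$ for all small $h$. Its coordinates are bounded, so $h^{k_a-i}t_a\to0$ whenever $k_a>i$. Lemma 3(a) gives $|c_a|\le\eta$ for these $a$. As $\eta$ is arbitrary, $\Pi_VP\in\mathcal P_i$.

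Hence $\Pi_V$ preserves every $\mathcal P_i$. Being self-adjoint, it commutes with every $\Pi_i$, so $V$ is adapted. Part (b) forces $j\ge2r$, and Lemma 2 then gives $L_r\in V$. ∎

**Proof of Theorem 2.** Choose a basis $\pi_a$ of $V$ in which $\pi_a$ has degree $k_a$ and is orthogonal to $\mathcal P_{k_a-1}$, with $\pi_0=1$. The leading homogeneous parts $e_a$ of the $\pi_a$ form another basis of $V$. Since $V$ is closed under translation, we may write the model as $f_\theta(x+s)=\exp\sum_a\theta_ae_a(s)$. The population equation is
$$F_a(\theta):=h^{-k_a}\int K(z)\pi_a(z)(g-f_\theta)(x+hz)\,dz=0\quad\text{for all }a,$$
where $g-f_\theta$ is set to zero outside $\mathcal X$.

Taylor terms of degree below $k_a$ are annihilated by $\pi_a$. Hence, by (A1) and (A2), as $h\to0$,
$$F_a(\theta)\to F_a^0(\theta):=\langle\pi_a,T_{k_a}(g-f_\theta)\rangle .$$
The convergence holds with first derivatives in $\theta$, uniformly for $x\in S$ and bounded $\theta$.

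The system $F^0=0$ is triangular. Its first equation is $e^{\theta_0}=g(x)$. For $i\ge1$, $T_if_\theta$ equals $e^{\theta_0}\sum_{k_b=i}\theta_be_b$ plus a function of the coefficients of lower degree. The block $\langle\pi_a,e_b\rangle=\langle\pi_a,\pi_b\rangle$, with $k_a=k_b=i$, is positive definite. So the system has a unique solution $\theta^*$, which is continuous in the derivatives of $g$, and its Jacobian there is nonsingular.

By the contraction principle, $F=0$ has a root that tends to $\theta^*$ uniformly on $S$. This root is unique, because the U-version equation is the stationarity condition of a strictly concave function.

The sample equation is $F_a(\theta)+h^{-k_a}W(\pi_a)=0$. The added term does not involve $\theta$, and it is $O_p\{(nh^{d+2k})^{-1/2}\}=o_p(1)$. So the same argument gives a unique root $\hat\theta\to\theta^*$ in probability. Under the last conditions of (b), each $\pi_aK$ is bounded and Lipschitz. Bernstein's inequality on a grid of polynomially many points then gives $\sup_S|W(\pi_a)|=O_p\{(\log n/(nh^d))^{1/2}\}$, and the convergence is uniform.

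Finally, $L_V$ is a linear combination of the $\pi_a$. Therefore
$$0=W(L_V)+\int KL_V(z)(g-f_{\hat\theta})(x+hz)\,dz
=W(L_V)+g(x)-\hat f_h(x)+h^j\beta(x)+o_p(h^j),$$
by Taylor's theorem and the definition of $j$. The population case is the same with $W=0$. ∎

**Proof of Theorem 3.** The lower bound follows from Theorem 1(a) and Lemma 1.

For $V=V(K,r)$, every point of the model $\exp V$ is regular, with least space $V$. Since $L_r\in V\subset\mathcal P_{2r-1}$, we have $L_V=L_r$, and so $j(V)=2r$ by Lemma 2. In Theorem 2(a), $f_x^*=f(\cdot,\theta_0)$ when $g$ and $f(\cdot,\theta_0)$ have the same derivatives at $x$. Continuity of $f_x^*$ now gives $(B_r)$. ∎

**Remark 1 (Normalized models).** If $K$ has compact support, the minimum is unchanged when every $f(\cdot,\theta)$ must be a probability density. Restrict $\theta$ to a bounded set. Take a smooth cutoff $\chi$, equal to one near $x$, with support so small that $\int\chi f<1$. The densities
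$$\chi f+\Big(1-\int\chi f\Big)\frac{1-\chi}{\int(1-\chi)}$$
give the same equation at $x$ as $f$ does, once $h$ is small.

## 4. Comparison of kernels and optimal bandwidth

Let $R_r$ be the space of polynomials of degree at most $r-1$ in the variables $(z,\|z\|^2)$.

**Theorem 4.** *For every radial kernel, $V(K,r)=R_r$ and $p^*(K,r)=N(d,r)$. For the model $\exp R_r$, the bias constant in Theorem 2 is*
$$\beta(x)=\gamma_r\,\Delta^r(g-f_x^*)(x),\qquad\gamma_r=\frac1{(2r)!}\int z_1^{2r}L_rK .$$

**Theorem 5.** (a) *For every kernel,*
$$2r-1\le p^*(K,r)\le N(d,r)+C_rd^{r-4},$$
*where $C_r$ depends only on $r$, and $C_r=0$ for $r\le3$.*

(b) *For each $d$ and $r$, there is a nonzero polynomial in the moments of $K$ such that $p^*(K,r)\ge N(d,r)$ whenever it does not vanish.*

(c) *For each $d\ge2$ and $r$, there is an infinitely differentiable kernel with compact support for which $p^*(K,r)=2r-1$. It satisfies $0\le K\le1$ and equals $e^{-\|z\|^2}$ near the origin.*

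The kernel in (c) satisfies the kernel condition of Park et al. (2006). With it, a model that varies in only one coordinate has bias $O(h^{2r})$ in all $d$ dimensions.

**Proof of Theorem 4.** Put $m=r-1$. We first show that the following three spaces coincide:

- the span $A$ of all derivatives of $\|z\|^{2m}$;
- the space $R_r$;
- the span $B$ of the products $\|z\|^{2i}H$, where $H$ is a homogeneous harmonic polynomial and $i+\deg H\le m$.

The space $R_r$ contains $\|z\|^{2m}$ and is closed under differentiation, so $A\subset R_r$. Every monomial of degree $l$ is a sum of terms $\|z\|^{2s}H$ with $\deg H=l-2s$, so $R_r\subset B$. Finally, for $k\geq1$ and harmonic $H$ of degree $l\le k$,
$$\Delta\|z\|^{2k}=2k(2k+d-2)\|z\|^{2k-2},\qquad
H(\partial)\|z\|^{2k}=\frac{2^lk!}{(k-l)!}\|z\|^{2k-2l}H(z).$$
The second identity is Hobson's formula. Together they give $B\subset A$.

A polynomial of degree at most $m$ in $(z,s)$ vanishes on $s=\|z\|^2$ exactly when it is $s-\|z\|^2$ times a polynomial of degree at most $m-2$. Thus
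$$\dim R_r=\binom{d+m+1}{d+1}-\binom{d+m-1}{d+1}=N(d,r).$$

The space $R_r$ is clearly invariant. To see that it is adapted, fix $H$ and orthogonalize $H,\|z\|^2H,\|z\|^4H,\dots$ in turn. Harmonics that are orthogonal on the unit sphere remain orthogonal under any radial weight. So each resulting polynomial is orthogonal to all polynomials of lower degree.

By uniqueness, $L_r$ is radial, so $L_r\in R_r$ and $V(K,r)\subset R_r$. By Lemma 2, the leading part of $L_r$ is a nonzero multiple of $\|z\|^{2m}$. Hence $V(K,r)\supset A=R_r$.

A rotation invariant linear functional on the homogeneous polynomials of degree $2r$ is a multiple of $\Delta^r$. Evaluating $\langle L_r,\cdot\rangle$ at $z_1^{2r}$ gives $\gamma_r$. ∎

**Proof of Theorem 5.** Put $m=r-1$, and let $F$ be the leading part of $L_r$, of degree $2m$.

(a) The derivatives of $F$ include a nonzero polynomial of each degree up to $2m$. This gives the lower bound.

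For the upper bound, note that $V(K,r)$ is spanned by the results of applying two kinds of operation to the homogeneous parts of $L_r$. The first is a partial derivative, which lowers the degree by one and can be chosen in $d$ ways. The second is to apply $\Pi_k$, with $k$ below the current degree, and take a homogeneous part. Since $K$ is even, this lowers the degree by at least two, and the number of choices is bounded in terms of $r$.

Consider degree $2m-s$. The pure derivatives of $F$ span at most $\binom{d+s-1}{s}$ dimensions. Any other sequence of operations reaching that degree contains at most $s-2$ differentiations; here we use that $L_r$ is even. So the other sequences contribute $O(d^{s-2})$ dimensions, and none if $s\le1$. Use this bound for $s\le m-1$, and count all of $\mathcal P_m$ for the remaining degrees. The total is at most
$$\binom{d+m}{d}+\sum_{s=0}^{m-1}\binom{d+s-1}{s}+O(d^{m-3})=N(d,r)+O(d^{r-4}),$$
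with no remainder if $m\le2$.

(b) After multiplication by a Gram determinant, the coefficients of $F$ are polynomials in the moments of $K$. For a radial kernel the derivatives of $F$ span $N(d,r)$ dimensions, so some minor of that size in their coefficient matrix is nonzero. This minor is the required polynomial.

(c) Write $z=(z_1,z')$, and let $K^0$ be the indicator of the double cone $\{\|z'\|\le|z_1|\le1\}$. Under this weight, $z'/z_1$ is uniform on the unit ball and independent of $z_1$. Hence there are constants $\omega_\gamma$ such that
$$\langle Q(z_1),z^\gamma\rangle=\omega_\gamma\langle Q(z_1),z_1^{|\gamma|}\rangle \tag{4.1}$$
for every polynomial $Q$.

Let $V$ consist of the polynomials in $z_1$ of degree at most $2r-2$. By (4.1), the orthogonal polynomials in $z_1$ are orthogonal to all polynomials in $z$ of lower degree, so $V$ is adapted. Also $\langle L_V,z_1^i\rangle=0$ for $1\le i\le2r-1$, so (4.1) gives $j(V)\ge2r$. Thus $p^*(K^0,r)=2r-1$.

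This argument uses only moments of degree at most $4r$, up to a common factor. It remains to match these moments by a smooth kernel. Fix a pair $D$ of opposite balls inside the cone. Take a smooth even $K^1$ with $0\le K^1\le1$, supported in the interior of the cone, equal to one on $D$, and close to $K^0$ in $L_1$. Take a smooth radial $\chi$ with $0\le\chi\le1$, equal to $e^{-\|z\|^2}$ near zero, whose support is very small and disjoint from that of $K^1$.

The moments of $K^1+2\chi$ are then as close as we please to those of $K^0$. Monomials are linearly independent on $D$, so the discrepancies up to degree $4r$ can be removed by adding a smooth even $\zeta$, supported in $D$, with $|\zeta|\le1$. The kernel $K=(K^1+2\chi+\zeta)/2$ has all the stated properties. ∎

**Remark 2 (The usual radial kernels).** Suppose that $K(z)=e^{-\|z\|^2/2}$ or $K(z)=(1-\|z\|^2)_+^\mu$ with $\mu\ge0$. This covers the Gaussian, uniform, Epanechnikov and biweight kernels. For these kernels every invariant space is adapted.

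To see this, put $E=z^T\nabla$ and use the classical operators (Dunkl and Xu, 2001)
$$\Delta-E=K^{-1}\operatorname{div}(K\nabla\,\cdot),\qquad
\Delta-E^2-(2\mu+d)E=K^{-1}\operatorname{div}\{K(I-zz^T)\nabla\,\cdot\},$$
respectively. Each is self-adjoint on polynomials and preserves every invariant space. On $\mathcal P_k\ominus\mathcal P_{k-1}$ it acts as the scalar $-k$ or $-k(k+2\mu+d)$. These scalars are distinct, so on any $\mathcal P_M$ each $\Pi_k$ is a polynomial in the operator.

For these kernels, therefore, $p<N(d,r)$ forces $j(V)\le2r-2$ at every regular point, whether or not the fit is stable. Theorem 1(b) then applies.

**Remark 3 (Integrated bias).** For exponential families, the lower bound needs no restriction on the root and extends to the integrated squared bias. Let $f=\exp(u_0+\theta^Tu)$ with $\Theta=\mathbb R^p$, let $\lambda=1$, and let $K$ have compact support. Take $x$, $P$ and $g$ as in Theorem 1(b).

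For $x'$ near $x$, choose a basis $u_{a,x'}$ of the scores that is smooth in $x'$, with $u_{a,x'}\in U^{k_a}(x')$. Parametrize the model by
$$f(x'+hz,\theta)=f(x'+hz,\theta_0)\exp\sum_ab_ah^{-k_a}u_{a,x'}(x'+hz).$$
With the same scaled functions as test functions, the population equation is smooth in $(b,x',h)$, including at $h=0$. It holds at $(0,x,0)$, where its Jacobian in $b$ is a nonsingular Gram matrix up to a factor. The root is unique by concavity.

By the implicit function theorem, the bias $B(x',h)$ is smooth near $(x,0)$. Linearizing in $b$ at $x'=x$ gives $B(x,h)\sim\epsilon h^j$. So the first Taylor coefficient of $B$ in $h$ that is not identically zero has order at most $j$. Hence $\int B(x',h)^2dx'\ge ch^{2j}$ over a small neighbourhood of $x$.

Combined with Remark 2, this shows that for the kernels $(1-\|z\|^2)^\mu_+$, any such family with $p<N(d,r)$ and a regular point has integrated squared bias at least $ch^{4r-4}$ for some smooth $g$.

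**Remark 4 (Interactions).** Suppose that $K$ is radial and that $\log f$ is a sum of terms, each involving at most $s<d$ coordinates. The same is then true of every member of the least space. Since $\|z\|^{2s+2}$ contains the monomial $z_1^2\cdots z_{s+1}^2$, property $(B_r)$ at a regular point requires $r\le s+1$. The space $R_{s+1}$ attains this bound. So a local independence model can have bias $O(h^4)$, but no number of parameters gives it $(B_3)$.

We turn to the bandwidth. For the model $\exp V(K,r)$, take $h\asymp n^{-1/(d+4r)}$, which meets the conditions of Theorem 2(b). The variance of $W(L_r)$ is asymptotic to $g(x)(nh^d)^{-1}\int L_r^2K^2$. So the squared error is $O_p(n^{-4r/(d+4r)})$, which is the optimal rate for $2r$ derivatives (Stone, 1980). For the kernels named in Theorem 2(b), the same holds for the integrated squared error over $S$.

With a radial kernel and at most $p$ parameters, the best exponent obtainable through $(B_r)$ is therefore
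$$q=\frac{4r}{d+4r},\qquad r=\max\{r':N(d,r')\le p\}.$$
Since $N(d,2)=d+2$, and $N(d,r)\ge r^2$ for $d\ge2$, this equals $q_d$ only if $d=1$, $p\le2$ or $(d,p)=(2,4)$. In the comparison of Park et al. (2006), the transition point $\alpha=q_d-1$ should accordingly be replaced by $-d/(d+4r)$ for the best model of that size. We do not re-examine the comparison itself.

Table 1: The minimum $N(d,r)$ for radial kernels, with the size of the complete log-polynomial model in parentheses

| $d$ | bias $h^4$ | bias $h^6$ | bias $h^8$ |
|---|---|---|---|
| 1 | 3 (3) | 5 (5) | 7 (7) |
| 2 | 4 (6) | 9 (15) | 16 (28) |
| 3 | 5 (10) | 14 (35) | 30 (84) |
| 5 | 7 (21) | 27 (126) | 77 (462) |
| 10 | 12 (66) | 77 (1001) | 352 (8008) |

## 5. A normal example

Let $K$ be radial with compact support. First take the family of all $d$-variate normal densities, which has $d(d+3)/2$ parameters. Its scores span the quadratics with mean zero under $f(\cdot,\theta)$. Every point is regular, and
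$$V=\mathcal P_1\oplus\{z^TAz:E_\theta(X-x)^TA(X-x)=0\}.$$
This space is adapted and does not contain $\|z\|^2$. Hence $j(V)=2$ in every dimension. For the densities of Theorem 1(b) with $\epsilon$ small, a root near $\theta_0$ exists by Lemma 3(b), and its bias has exact order $h^2$. When $d=2$, the formula for $q_d$ promises the rate $n^{-6/7}$, whereas Theorem 1(b) rules out anything better than $n^{-2/3}$ for roots near $\theta_0$.

Now take the spherical normal with a free multiplicative constant,
$$f(y,\theta)=\exp(\theta_0+\theta_1^Ty+\theta_2\|y\|^2).$$
It has only $d+2$ parameters, but it is the model $\exp R_2$ and so has bias $O(h^4)$.

Write $\ell=\log g$, and let $A$ be the trace-free part of its Hessian at $x$. The limiting equations in the proof of Theorem 2 say that $\log f_x^*$ has the same value, gradient and Laplacian at $x$ as $\ell$. Expand $g-f_x^*$ to fourth order and use
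$$\Delta^2\{(z^TAz)(z^TBz)\}=8\operatorname{tr}A\operatorname{tr}B+16\operatorname{tr}(AB).$$
Theorem 4 then gives
$$f_h(x)-g(x)=\gamma_2h^4g(x)\big\{\Delta^2\ell+4\nabla\ell^T\nabla\Delta\ell+4\nabla\ell^TA\nabla\ell+2\operatorname{tr}A^2\big\}+o(h^4).$$
For the complete log-quadratic model, the same calculation gives this formula without its last two terms. To first order, those two terms are the whole effect of dropping $d(d+1)/2-1$ parameters. This comparison concerns interior points only; we make no claim about the boundary.

## Appendix

**A.1. Proof of Lemma 1.** Fix $\theta$. For $1\le k\le p+1$, regularity implies that the spaces $U^k(x)$ form a smooth vector bundle near the given point. Let $\phi_x\in U^k(x)$ be a smooth section. Then $\dot\phi=\partial\phi_x/\partial x_i$ is again a combination of the scores.

Differentiating the identities $(\partial^\gamma\phi_x)(x)=0$, $|\gamma|<k$, with respect to $x_i$ gives
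$$(\partial^\gamma\dot\phi)(x)=-(\partial^\gamma\partial_i\phi_x)(x).$$
Thus $\dot\phi\in U^{k-1}(x)$ and $T_{k-1}\dot\phi=-\partial_iT_k\phi_x$. Hence $\partial_iV_k\subset V_{k-1}$.

Since $\dim U^0=p$, there is a smallest $k\le p$ with $U^k=U^{k+1}$, and this equality holds at all nearby points. By the preceding paragraph, derivatives of sections of $U^{k+1}$ lie in $U^{k+1}$. So $U^{k+1}(x)$ does not depend on $x$. Its members therefore vanish on a neighbourhood, and linear independence gives $U^k=U^{k+1}=\{0\}$.

Finally, $\dim V_i=\dim U^i-\dim U^{i+1}$. So $V=V_0\oplus\dots\oplus V_{k-1}$ has dimension $p$. ∎

**A.2. Proof of Lemma 3.** Since $\partial f/\partial\theta=fu$ and $f>0$, we may use $\partial f/\partial\theta$ in place of $u$ when computing ranks and least spaces.

For $k=0,1,\dots$ in turn, choose $\dim V_k$ Taylor coefficients of degree $k$ of $f(\cdot,\theta)$ at $x$, so that all the chosen coefficients have independent differentials at $\theta_0$. Subtract their values at $\theta_0$. By Lemma 1 there are $p$ of them, and they form local coordinates $t$. This change of parameter does not alter the roots of (2.1).

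The ranks are constant near $\theta_0$. So the differential of any Taylor coefficient of degree at most $k$ lies in the span of the $dt_a$ with $k_a\le k$. It follows that the derivatives of $\partial f/\partial t_a$ of order below $k_a$ vanish at $x$. Its Taylor term $e_a(\cdot;t)$ of degree $k_a$ is continuous in $t$. The polynomials $e_a=e_a(\cdot;0)$ form a basis of $V$, with $e_0=1$.

For $x+hz\in\mathcal X$, define
$$\varphi_a(z,t)=h^{-k_a}\frac{\partial f}{\partial t_a}(x+hz,t),\qquad
\psi_a(z,t)=h^{-k_a}f(x,t)\big[u_a(x+hz,t)-\{1-\lambda(v)\}\bar u_a\big].$$
Uniformly for $t$ near zero, $v=O(h^d)$ and $\bar u_a=O(h^{k_a})$. Put $M=p+i$. By Taylor's theorem and (A3), each of $\varphi_a$ and $\psi_a$ is the sum of two terms:

- a polynomial in $z$ of degree at most $M$, whose coefficients tend uniformly to those of $e_a(\cdot;t)$ as $h\to0$;
- a remainder bounded by $Ch^{i+1}\|z\|^{M+1}$.

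Let $\Theta_0$ be a ball in the coordinates $t$. Write $\omega$ for any scalar, vector or matrix that is uniformly as small as we please once $\Theta_0$, and then $h$, are small. With $b_a=h^{k_a}t_a$,
$$f(x+hz,t)-f(x+hz,0)=\sum_ab_a\int_0^1\varphi_a(z,st)\,ds .$$
The sample equation is
$$W(\psi_a)+\int K(z)\psi_a(z,t)\{g-f(\cdot,t)\}(x+hz)\,dz=0\quad\text{for all }a.$$
By (A1), the region where (2.2) fails contributes less than any power of $h$. With $\Gamma=(\langle e_a,e_b\rangle)$, the equation therefore reads
$$(\Gamma+\omega)\,b=\epsilon h^i\{\langle e,P\rangle+\omega\}+W(\psi). \tag{A.1}$$

The population equation is (A.1) without $W(\psi)$. The vector $\Gamma^{-1}\langle e,P\rangle$ is $(c_a)$, and this proves (a).

Solved for $b$, the population equation is a fixed point equation for $t$. Its right side is continuous in $t$ and has components $O(|\epsilon|h^{i-k_a})$. Brouwer's theorem gives (b).

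For (c), the decomposition of $\psi_a$ and Markov's inequality for the remainder give
$$W(\psi_a)=W(e_a)+\omega W^*+O_p(h^{i+1}),$$
uniformly in $t$. Since $L_V=\sum_a(\Gamma^{-1})_{0a}e_a$ and $b_0=t_0$, the first component of the solution of (A.1) yields (c). ∎
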